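# Actor-critic stabilization with unknown Lyapunov weights: the minimax order of the logarithmic overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov-constrained actor-critic methods usually owe their feasibility to a known control Lyapunov function (CLF) or stabilizer. This work asks what can be guaranteed if one knows only that the critic contains a CLF. The plant is locally Lipschitz with convex velocity sets, it is controlled by sample-and-hold, and its model is available only at the visited states. The critic is affine in $d$ weights and uniformly positive on a box. All weights within a known margin $\varepsilon$ of an unknown one give CLFs with a known decay rate. In the proposed scheme, a reference weight performs a random walk whenever the constraints are infeasible. With any fixed confidence, the state settles in a prescribed neighborhood of the origin, and the logarithm of the overshoot is at most of order $1$, $\log(1/\varepsilon)$ and $\varepsilon^{2-d}$ for $d=1$, $d=2$ and $d\ge3$, respectively. In the worst case over plants of all state dimensions, no scheme with the same information achieves a smaller order. For $d\ge3$ and a margin that shrinks as the state grows, an integral test decides whether stabilization can be guaranteed at all.

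*Keywords:* reinforcement learning control, Lyapunov methods, performance limits, Monge–Ampère equation

## 1. Introduction

Let the plant be

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb U, \tag{1}$$

and let its infinite-horizon cost be approximated by the critic

$$\hat J(x,\theta)=\varphi_0(x)+\langle\theta,\varphi(x)\rangle,\qquad \theta\in\Theta:=[-1,1]^d. \tag{2}$$

One coefficient is fixed because the scale of a Lyapunov function is immaterial.

Osinenko et al. (2020) optimize the action and the weights together, under constraints that make the critic decay along the trajectory. Their constraints remain feasible because a known CLF equals $\hat J(\cdot,\theta^\#)$ for some $\theta^\#$. The scheme evaluates $f$ only at the current state. Apart from a decay rate and some bounds, $\theta^\#$ is therefore all that it knows about the rest of the state space. *What is lost if $\theta^\#$ exists but is unknown?*

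Two difficulties arise. For smooth activations, a state at which decay fails excludes a convex set of weights, so the remaining candidates form a nonconvex set. Moreover, each change of candidate may raise the critic and let the state grow.

Earlier approaches fall into four groups.

- (a) Some assume a known Lyapunov function or stabilizer (Göhrt et al., 2019; Osinenko et al., 2020, 2024).
- (b) Some search for a CLF offline with a global verifier (Ravanbakhsh and Sankaranarayanan, 2015).
- (c) Some discard candidate controllers or models online (Fu and Barmish, 1986; Safonov and Tsao, 1997). For nonconvex candidate sets, Ho et al. (2021) bound the number of mistakes by a packing number of the parameter space.
- (d) Osinenko (2026), the closest work, adapts the critic without a nominal stabilizer. Stability there is conditional on persistent feasibility, and an example shows that a stabilizing member of the critic family does not ensure it for that scheme.

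The **contribution** of this work is to determine the price of not knowing $\theta^\#$. The setting is that of the abstract and is made precise in Section 2. In particular, $\varepsilon$ is the distance from $\theta^\#$ within which the CLF property persists. Let $R$ and $R^*$ bound $\varphi_0$ initially and along the trajectory, and put

$$H_1(\varepsilon)=1,\qquad H_2(\varepsilon)=\log(1/\varepsilon),\qquad H_d(\varepsilon)=\varepsilon^{2-d}\quad(d\ge3).$$

Among schemes that see $f$ only at the visited states, the least $1+\log(R^*/R)$ that can be guaranteed with probability $1/2$, over all state dimensions, is of order $H_d(\varepsilon)$. The constants depend on $d$. The rule that attains it is, in outline,

$$\text{feasible: apply the actor-critic solution;}\qquad\text{infeasible: take a random step in }\Theta.$$

Since the critic is affine in the weights, an unbiased step does not raise it on average. By comparison, sweeping an $\varepsilon$-grid and adding up the jumps gives the bound $\varepsilon^{1-d}$. For $d=2$, the walk thus replaces an exponential bound on $R^*/R$ by a polynomial one. For $d\ge3$ and a margin $\varepsilon(v)$ at the level $\varphi_0=v$, stabilization with arbitrary confidence can be guaranteed exactly when $\int^\infty\varepsilon(v)^{d-2}\,dv/v=\infty$.

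Changing parameters at random until stability is found is an idea of Ashby (1952). What is added here is the overshoot estimate and the matching lower bounds.

*Notation.* The norm $\|\cdot\|$ is Euclidean, and $\mathcal D_vV(x)=\liminf_{\tau\downarrow0}(V(x+\tau v)-V(x))/\tau$. Positive constants $c,C$ depend only on $d$ and on the number $\kappa$ below, and may change between occurrences.

## 2. Preliminaries

Throughout, $\mathbb U$ is compact, and $f$ is continuous and locally Lipschitz in $x$ uniformly in $u$. Every set $f(x,\mathbb U)$ is convex, as for control-affine plants with convex $\mathbb U$. The input equals $u_k$ on $[k\delta,(k+1)\delta)$, and $x_k=x(k\delta)$.

**Assumption 1.** The functions $\varphi_0,\varphi$ are locally Lipschitz, and $\varphi_0$ is positive definite and proper. For some $\kappa\ge1$, one has $\hat J(x,\theta)\ge\varphi_0(x)/\kappa$ for all $x$ and all $\theta\in\Theta$.

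It follows that $\|\varphi\|_1\le\varphi_0$ and $\hat J\le2\varphi_0$. Write $\mathcal S_v=\{\varphi_0\le v\}$, with $\mathcal S_\infty=\mathbb R^n$. Fix a *target level* $r>0$, a *starting level* $R>r$, and the *core level* $r^*=r/(8\kappa)$.

**Assumption 2.** A continuous positive definite function $w$ and a nonincreasing locally Lipschitz *margin* $\varepsilon:(0,\infty)\to(0,1/2]$ are known. For some unknown $\theta^\#\in\Theta$,

$$\inf_{u\in\mathbb U}\mathcal D_{f(x,u)}\hat J(\cdot,\theta)(x)\le-w(x) \tag{3}$$

whenever $\varphi_0(x)\ge r^*/2$, $\theta\in\Theta$ and $\|\theta-\theta^\#\|_\infty\le\varepsilon(\varphi_0(x))$.

**Remark 1.** A margin exists as soon as $\hat J(\cdot,\theta^\#)$ is a CLF with decay rate $2w$. Indeed, on $\{r^*/2\le\varphi_0\le v\}$ the left side of (3) is Lipschitz in $\theta$ uniformly in $x$, and $w$ has a positive minimum.

The *prior data* are the critic, $\mathbb U$, $r$, $R$, $w$, $\varepsilon$, and bounds on $f$ and its Lipschitz constants on compact sets.

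**Definition 1.** A *local scheme*, designed from the prior data, selects $\delta>0$ and chooses each $u_k$ as a measurable function of a random seed and of $(x_j,f(x_j,\cdot))_{j\le k}$. A run *succeeds with bound $R^*$* if its trajectory exists for all $t\ge0$, stays in $\mathcal S_{R^*}$, and lies in $\mathcal S_r$ from some time on.

The proposed scheme stores the previous critic weight $\theta^-$ and an *anchor* $\sigma\in\Theta\cap m^{-1}\mathbb Z^d$, where $m\in\mathbb N$. The anchor stands in for $\theta^\#$. Initially it is arbitrary and $\theta^-=\sigma$. With $\hat x^u=x_k+\delta f(x_k,u)$, consider

$$\min_{(u,\theta)\in\mathbb U\times\Theta}\ \mathbb J(x_k,u,\theta)$$

subject to

$$\hat J(x_k,\theta)\le\max\{\hat J(x_k,\theta^-),\hat J(x_k,\sigma)\}, \tag{C1}$$

$$\hat J(\hat x^u,\sigma)\le\hat J(\hat x^u,\theta), \tag{C2}$$

$$\hat J(\hat x^u,\theta)-\hat J(x_k,\theta)\le-\tfrac\delta2w(x_k). \tag{C3}$$

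These constraints are adapted from Osinenko et al. (2020). The maximum in (C1) makes their relaxation terms unnecessary. The objective $\mathbb J$, for instance a squared Bellman error, plays no role in the proofs: any fixed measurable rule for selecting a feasible pair will do.

An *anchor step* leaves $\sigma$ unchanged with probability $1/2$. Otherwise it picks a coordinate uniformly and changes it by $\pm1/m$. The two signs are equally likely, except that a coordinate equal to $\pm1$ moves inward.

The **random-walk scheme** acts at each sampling time as follows.

1. If $x_k\in\mathcal S_{r^*}$, apply a fixed admissible action and keep $\sigma,\theta^-$.
2. Otherwise, as long as (C1)–(C3) are infeasible, make an anchor step and set $\theta^-:=\sigma$. Then select a feasible pair $(u_k,\theta_k)$, apply $u_k$, and set $\theta^-:=\theta_k$.

Computation is treated as instantaneous. Two lemmas, on sampling and on the walk, prepare the analysis.

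**Lemma 1.** *Let Assumptions 1–2 hold, let $R\le R^*<\infty$, and let $\bar w$ be the minimum of $w$ on $\{r^*/2\le\varphi_0\le R^*\}$. There is $\bar\delta\in(0,r^*/\bar w]$, determined by $R^*$ and the prior data, such that the following hold for $\delta\le\bar\delta$ and $x_k\in\mathcal S_{R^*}$.*

*(i) Under any action $u$, one has $|\varphi_0(x(t))-\varphi_0(x_k)|\le r^*/2$ on the sampling interval, and $|\hat J(x_{k+1},\theta)-\hat J(\hat x^u,\theta)|\le\delta\bar w/4$ for all $\theta\in\Theta$.*

*(ii) If $\varphi_0(x_k)>r^*$ and $\|\sigma-\theta^\#\|_\infty\le\varepsilon(\varphi_0(x_k)+r^*/2)$, then (C1)–(C3) are feasible.*

**Proof.** On the unit neighborhood of $\mathcal S_{R^*}$, let $\bar f$ bound $\|f\|$, and let $L_f$ and $L$ be Lipschitz constants of $f$ and of all $\hat J(\cdot,\theta)$. For small $\delta$, the state moves by at most $\bar f\delta$, and $\|x_{k+1}-\hat x^u\|\le L_f\bar f\delta^2$. Requiring $L\bar f\delta\le r^*/2$ and $LL_f\bar f\delta\le\bar w/4$ gives (i).

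For (ii), put $V=\hat J(\cdot,\sigma)$. On the ball $\|y-x_k\|\le\bar f\delta$, inequality (3) holds for $V$. After decreasing $\bar\delta$, also $w(y)>\frac34w(x_k)$ there. Let $F$ be the closed convex hull of all velocities $f(y,u)$ on this ball.

By compactness there is a largest $t\in[0,\delta]$ such that

$$V(x_k+tv)\le V(x_k)-\tfrac34t\,w(x_k)\quad\text{for some }v\in F.$$

Suppose $t<\delta$. Then (3) at $y=x_k+tv$ gives $u$ and $\tau\in(0,\delta-t)$ with $V(y+\tau f(y,u))\le V(y)-\frac34\tau w(x_k)$. This point lies in $x_k+(t+\tau)F$, a contradiction. Hence $t=\delta$.

Since $f(x_k,\mathbb U)$ is convex, $v$ is within $L_f\bar f\delta$ of some $f(x_k,u)$. The pair $(u,\sigma)$ then satisfies (C3), and it trivially satisfies (C1) and (C2). ∎

**Lemma 2.** *Let $\sigma_0,\sigma_1,\dots$ be generated by anchor steps.*

*(i) Let each $g_i\in[-\kappa,\kappa]^d$ be a function of $\sigma_0,\dots,\sigma_{i-1}$, and put $X_i=\sum_{l=1}^i\langle\sigma_l-\sigma_{l-1},g_l\rangle$. For $\beta\in(0,1)$, with probability at least $1-\beta$,*

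$$|X_i|\le\log(2/\beta)+\kappa d+6\kappa^2i/m^2\quad\text{for all }i. \tag{4}$$

*(ii) There is an integer $M_0=M_0(d)$ with the following property. For $2/m\le\varepsilon\le1/2$, any $\theta\in\Theta$ and any $\sigma_0$, the walk enters $\{\|\sigma-\theta\|_\infty\le\varepsilon\}$ within $M:=M_0m^2$ steps with probability at least $c/H_d(\varepsilon)$.*

**Proof.** (i) Put $Y_i=X_i+\kappa\|\sigma_i\|^2$. A forced inward move changes $Y$ by at most $\kappa/m+\kappa(-2/m+1/m^2)\le0$. A free move of coordinate $j$ changes it by

$$\pm(g_{i,j}+2\kappa\sigma_{i-1,j})/m+\kappa/m^2,$$

with equally likely signs. Since $\cosh s\le e^{s^2/2}$, the process $\exp(Y_i-Y_0-6\kappa^2i/m^2)$ is a supermartingale. It exceeds $2/\beta$ at some time with probability at most $\beta/2$. Now use $X_i\le Y_i$ and $Y_0\le\kappa d$, and repeat the argument with $-g_i$.

(ii) The walk is the image of the lazy simple random walk on $(\mathbb Z/4m\mathbb Z)^d$ under a folding that is at most $2^d$-to-one. The eigenvalues of the torus walk are indexed by integer vectors $j$ with $-2m<j_l\le2m$, and lie in $[0,e^{-c\|j\|^2/m^2}]$. Its $i$-step probabilities therefore differ from $(4m)^{-d}$ by at most $(4m)^{-d}\sum_{j\ne0}e^{-ci\|j\|^2/m^2}$. For a large even $M_0$, the transition probabilities of the folded walk thus satisfy

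$$p_i\le C(i+1)^{-d/2}\quad(0\le i\le M),\qquad p_i\ge cm^{-d}\quad(M/2\le i\le M).$$

The target contains between $(\varepsilon m/2)^d$ and $(3\varepsilon m)^d$ grid points. From any starting point, the expected number of visits to it in $M$ steps is at least $cm^2\varepsilon^d$ and at most

$$\sum_{i=0}^{M}\min\{1,C(\varepsilon m)^d(i+1)^{-d/2}\}\le Cm^2\varepsilon^dH_d(\varepsilon).$$

By the Markov property at the first visit, the hitting probability is at least the ratio of these two bounds. ∎

## 3. Main Results

The bounds are expressed through

$$I(R_1,R_2)=\int_{R_1}^{R_2}\frac{dv}{v\,H_d(\varepsilon(v))}.$$

For a constant margin this equals $\log(R_2/R_1)/H_d(\varepsilon)$. The first result is the stability guarantee.

**Theorem 1.** *Let Assumptions 1–2 hold. Let $\beta\in(0,1)$, $CR/\beta^2\le R^*<\infty$ and $m\ge2/\varepsilon(R^*)$. There are $\bar\delta,T>0$, depending only on the prior data, $R^*$ and $m$, with the following property. For $\delta\le\bar\delta$ and $x(0)\in\mathcal S_R$, with probability at least*

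$$1-\beta-\exp\big(-c\,I(CR/\beta^2,R^*)\big), \tag{5}$$

*the random-walk scheme makes finitely many anchor steps, succeeds with bound $R^*$, and spends a total time of at most $T$ outside $\mathcal S_r$.*

**Proof.** Take $\bar\delta$ from Lemma 1. Sample the sequence $(\sigma_i)$ in advance, and stop the run if it leaves $\mathcal S_{R^*}$. If anchor step $i$ is made at the state $x$, put $g_i=\varphi(x)/\hat J(x,\sigma_{i-1})$. If it is never made, put $g_i=0$. These vectors satisfy the hypothesis of Lemma 2(i).

Consider

$$Z=\max\{\hat J(x,\theta^-),\hat J(x,\sigma)\},$$

evaluated at the current sample and the current stored weights. Initially $Z\le2R$, and always $\varphi_0(x)\le\kappa Z$. The value $Z$ changes in three ways.

- (a) Over a sampling interval that starts outside the core, $Z$ falls by at least $\delta\bar w/4$. Indeed, (C1)–(C3) bound both critics at $\hat x^{u_k}$ by $Z-\delta\bar w/2$, and Lemma 1(i) applies.
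- (b) After an interval that starts in the core, $Z\le3r^*\le2R$.
- (c) Anchor step $i$ replaces $Z$ by $\hat J(x,\sigma_i)=\hat J(x,\sigma_{i-1})(1+X_i-X_{i-1})$. This is at most $Ze^{X_i-X_{i-1}}$, and also at most $Z+\varphi_0(x)/m$.

By induction, whenever exactly $i$ anchor steps have been made,

$$Z\le2R\max_{0\le l\le i}e^{X_i-X_l}. \tag{6}$$

Put $\alpha=12\kappa^2M_0$ and $R_j=32\kappa\beta^{-2}e^{2\kappa d+\alpha j}R$. Choose the constant $C$ in the statement so that $R_1=CR/\beta^2$, and let $N$ be the largest index with $R_N\le R^*$. If (4) holds, then (6) gives

$$\varphi_0(x_k)\le R_j/4\quad\text{as long as at most }jM\text{ anchor steps have been made}. \tag{7}$$

Consider the event that

$$\|\sigma_i-\theta^\#\|_\infty\le\varepsilon(R_j)\quad\text{for some }1\le j\le N\text{ and }i\le jM. \tag{8}$$

Apply Lemma 2(ii) to successive blocks of $M$ steps. The event fails with probability at most $\exp(-c\sum_{j=1}^N1/H_d(\varepsilon(R_j)))$. By monotonicity of $\varepsilon$, the sum is at least $I(R_1,R^*)/\alpha$. Hence (4) and (8) hold together with probability at least (5).

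Assume that both hold, with $i,j$ as in (8). As long as at most $i$ steps have been made, (7) and Lemma 1(i) keep the trajectory in $\mathcal S_{R_j/2}$. If the anchor reaches $\sigma_i$, Lemma 1(ii) makes the constraints feasible at every subsequent sample outside the core. Step $i+1$ is therefore never made, and the trajectory stays in $\mathcal S_{R^*}$ forever.

Finally, $(Z-3r^*)^+$ increases only at anchor steps, by at most $NMR^*/m$ in total. A sampling interval that meets the complement of $\mathcal S_r$ starts with $Z\ge(r-r^*/2)/\kappa\ge7r^*$. It therefore lowers $(Z-3r^*)^+$ by at least $\delta\bar w/4$. There are finitely many such intervals, of total length at most $4(2R+NMR^*/m)/\bar w$. Since $N\le\log(R^*/R)$, this defines $T$. ∎

Randomness can be removed at a logarithmic cost. The proof uses a standard game argument (Spencer, 1994).

**Corollary 1.** *Under Assumptions 1–2 with a constant margin, a deterministic local scheme succeeds from every $x(0)\in\mathcal S_R$ with $\log(R^*/R)\le CH_d(\varepsilon)\log(1/\varepsilon)$.*

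**Proof.** Take $\beta=1/4$, $m\ge4/\varepsilon$ and $N=\lceil CH_d(\varepsilon)\log(1/\varepsilon)\rceil$. Consider a game of $NM$ rounds. In round $i$, an opponent names $g_i\in[-\kappa,\kappa]^d$, and the player then chooses one of the possible anchor steps. The player wins if (4) holds throughout and the visited points are $\varepsilon$-dense in $\Theta$ for $\|\cdot\|_\infty$.

By Lemma 2 and a union bound over an $\varepsilon/2$-net, random play beats each fixed strategy of the opponent with probability at least $1/2$. The opponent thus has no winning strategy, and backward induction gives the player one. The sets of winning positions are closed, so taking the first winning move is measurable. Under this strategy, (4) and (8) always hold, and the pathwise part of the preceding proof applies with $R^*=R_N$. ∎

**Remark 2.** Theorem 1 bounds the total time outside the target, rather than the time of the last exit. If (3) holds with a constant margin at all $x\ne0$, the latter can be bounded too. Run the scheme with the target level $r'=rR/R^*$. On the event in the proof, some sample lies in $\mathcal S_{r'}$ by time $T+\delta$. From then on (6) holds with $r'$ in place of $R$, so the trajectory remains in $\mathcal S_r$.

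The lower bounds share one principle. Suppose that the trajectories of a *reference plant* from a given initial state never enter $\mathcal S_r$. Suppose also that each plant $f_\zeta$ of a family agrees with it outside a closed set, called the *gate* of $\zeta$. For a fixed seed, the run on $f_\zeta$ coincides with the reference run until the latter meets this gate. Success on $f_\zeta$ therefore requires the reference run to meet the gate no later than its exit from $\mathcal S_{R^*}$.

If each reference trajectory does so for at most a fraction $p$ of the parameters $\zeta$, then by Fubini's theorem every local scheme succeeds with probability at most $p$ on some $f_\zeta$. This holds even if the scheme knows the family.

**Theorem 2.** *Let $d\ge3$, $n=d+1$, and let the critic be the diagonal quadratic form with $\varphi_0=\|x\|^2$ and $\varphi_i=x_i^2/2$, so that $\kappa=2$. For every $r>0$ and every margin $\varepsilon(\cdot)$, there is a family of control-affine plants satisfying Assumption 2 with common prior data and with the following property. For $r<R<R^*\le\infty$, there is $x(0)\in\mathcal S_R$ from which each local scheme succeeds with bound $R^*$, on some plant of the family, with probability at most*

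$$C\big(\varepsilon(R)^d+I(R,R^*)\big).$$

**Proof.** Subscripts of $x$ denote coordinates here. Write $\hat J=\sum_{i=1}^na_i(\theta)x_i^2$, where $a_i=1+\theta_i/2$ for $i\le d$ and $a_n=1$. For $x\ne0$, define

$$\pi(x,\theta)=\big(a_i(\theta)x_i^2/\hat J(x,\theta)\big)_{i\le n},\qquad D(x,\theta)=\|\pi(x,\theta)-\mathbf 1/n\|.$$

From $d\pi_i=\pi_i(d\log a_i-\sum_j\pi_j\,d\log a_j)$ one obtains

$$|D(x,\theta)-D(x,\zeta)|\le2\|\theta-\zeta\|_\infty.$$

Put $B(x)=n(\prod_ix_i^2)^{1/n}\le\varphi_0(x)$ and $\bar\varepsilon(x)=\varepsilon(\max\{r^*/2,B(x)\})$. Take $\mathbb U=\{u\in\mathbb R^n:\sum_iu_i=0,\ \|u\|\le1\}$. For $\zeta\in\Theta$, define $f_\zeta$ by

$$\dot x_i=(u_i+\gamma_\zeta(x))x_i,\qquad\gamma_\zeta=\min\{\bar\varepsilon,\ D(\cdot,\zeta)-3\bar\varepsilon\}.$$

Extended by zero at the origin, these fields are locally Lipschitz uniformly in $\zeta$. If $\|\theta-\zeta\|_\infty\le\bar\varepsilon(x)$, then

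$$\min_u\frac d{dt}\hat J(x,\theta)=2\hat J(x,\theta)\big(\gamma_\zeta(x)-D(x,\theta)\big)\le-2\bar\varepsilon(x)\hat J(x,\theta).$$

Also $\bar\varepsilon(x)\ge\varepsilon(\varphi_0(x))$ when $\varphi_0(x)\ge r^*/2$. So Assumption 2 holds with $\theta^\#=\zeta$ and $w=\bar\varepsilon\,\|x\|^2$.

The reference plant has $\bar\varepsilon$ in place of $\gamma_\zeta$, and the gate is the closure of $\{D(\cdot,\zeta)\le4\bar\varepsilon\}$. Start at $x(0)=\sqrt{R/n}\,\mathbf 1$, where $B=\varphi_0=R$. Under every control, the reference plant obeys

$$\dot B=2\varepsilon(B)B.$$

It never enters $\mathcal S_r$, and its exit time from $\mathcal S_{R^*}$ is at most $t^*=\int_R^{R^*}dv/(2v\varepsilon(v))$.

One may assume $\varepsilon(R)\le1/(8n)$, since otherwise the claim holds for large $C$. The coordinates $y_i=\log(x_i^2/x_n^2)$ move with speed at most $4$. When the trajectory is in the gate of $\zeta$, one has $|n\pi_i(x,\zeta)-1|\le4n\bar\varepsilon\le1/2$, and hence

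$$|\log a_i(\zeta)+y_i|\le16n\bar\varepsilon,\qquad i\le d.$$

Define $t_0=0$, $\varepsilon_j=\varepsilon(B(t_j))$ and $t_{j+1}=t_j+\varepsilon_j$; these times tend to infinity. The parameters whose gates are met during $[t_j,t_{j+1}]$ have volume at most $C\varepsilon_j^d$. For $j\ge1$, monotonicity gives

$$\varepsilon_j^d\le\varepsilon_j^{d-1}\varepsilon_{j-1}\le\int_{t_{j-1}}^{t_j}\varepsilon(B(t))^{d-1}dt.$$

Sum over $t_j\le t^*$ and use $\int_0^{t^*}\varepsilon(B)^{d-1}dt=\frac12I(R,R^*)$. ∎

For $d=2$, this construction gives only a constant lower bound. To obtain the logarithm, the plant will store in its state which weights have been tested. A convex potential will then charge $\log(1/\varepsilon)$ per unit of tested area.

Let $\varepsilon\le10^{-6}$, $\lambda=\sqrt\varepsilon$, and let $\mathbb D$ be the closed unit disc. Fix a smooth $\chi\ge0$, supported in $\mathbb D$, whose integer translates sum to one. Let $p_1,\dots,p_N$ be the points of $\lambda\mathbb Z^2$ of norm at most $1+\lambda$, and put $\chi_i=\chi((\cdot-p_i)/\lambda)$. Then $N\le C/\varepsilon$, $\int\chi_i=\lambda^2$, and $\sum_i\chi_i\le1$, with equality on $\mathbb D$.

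The next lemma rests on the logarithmic growth of the planar linearized Monge–Ampère Green's function, for which Le (2016) proved pointwise bounds. The averaged form needed here is proved directly.

**Lemma 3.** *There is a smooth function $b(\theta,z)$ on a neighborhood of $\mathbb D\times[0,1]^N$, convex in $\theta$, such that on $\mathbb D\times[0,1]^N$:*

*(i) $|b-\|\theta\|^2/2|\le1/50$ and $\|\nabla_\theta b-\theta\|\le1/50$;*

*(ii) $-\partial_{z_i}b\ge c\,\varepsilon\log(1/\varepsilon)$ wherever $\chi_i(\theta)>0$;*

*(iii) $\|\nabla_\theta\partial_{z_i}b\|\le C$.*

**Proof.** Let $\Omega=\{\|\theta\|<2\}$ and $\eta=10^{-4}$. On a smooth uniformly convex domain, the Monge–Ampère equation with a smooth positive right side and zero boundary values has a unique convex solution, smooth up to the boundary (Caffarelli et al., 1984). Let $b_z$ solve

$$\det\nabla^2b_z=1+\eta\sum_iz_i\chi_i\ \text{ in }\Omega,\qquad b_z=0\ \text{ on }\partial\Omega.$$

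By the implicit function theorem in Hölder spaces, it depends smoothly on $z$ near $[0,1]^N$.

With $b^0=\|\theta\|^2/2-2$, the comparison principle gives $(1+\eta)b^0\le b_z\le b^0$. Bounding the derivatives of the convex function $b_z$ by difference quotients with step $2\sqrt\eta$ then yields

$$0\le b^0-b_z\le2\eta\ \text{ in }\Omega,\qquad\|\nabla b_z-\theta\|\le1/50\ \text{ for }\|\theta\|\le3/2. \tag{9}$$

Let $A$ be the cofactor matrix of $\nabla^2b_z$. It is positive definite and divergence-free, and $\det A\ge1$. The function $v_i=-\eta^{-1}\partial_{z_i}b_z$ vanishes on $\partial\Omega$ and satisfies

$$-\operatorname{div}(A\nabla v_i)=-\operatorname{tr}(A\nabla^2v_i)=\chi_i.$$

The maximum principle and the Aleksandrov–Bakelman–Pucci estimate (Gilbarg and Trudinger, 2001, Theorem 9.1) give

$$0\le v_i\le C\|\chi_i/\sqrt{\det A}\|_{L^2}\le C\lambda. \tag{10}$$

To bound $v_i$ from below, let $q\ge0$ be $b_z$ minus its tangent plane at $p_i$. By (9), $q>1/4$ on $\partial\Omega$ and $q\le\lambda/4$ on the support of $\chi_i$.

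Let $t\le1/4$, and let $E$ be an ellipse in $\{q<t\}$. Compare $q$ with the convex quadratic of Hessian determinant one that equals $t$ on $\partial E$. At the center of $E$ this gives $0\le t-|E|/(2\pi)$. By John's lemma, $\{q<t\}$ has area at most $8\pi t$.

Put $\Lambda=\log(1/\lambda)$ and $\phi=\min\{\Lambda,\log^+(1/(4q))\}$. This function vanishes near $\partial\Omega$ and equals $\Lambda$ on the support of $\chi_i$. Since $\operatorname{div}(A\nabla q)=2\det\nabla^2b_z\le4$, the coarea formula and the divergence theorem give

$$\int_\Omega\langle A\nabla\phi,\nabla\phi\rangle=\int_{\lambda/4}^{1/4}\frac1{t^2}\Big(\int_{\{q<t\}}\operatorname{div}(A\nabla q)\Big)dt\le C\Lambda.$$

By the Cauchy–Schwarz inequality,

$$(\Lambda\lambda^2)^2=\Big(\int\chi_i\phi\Big)^2=\Big(\int\langle A\nabla v_i,\nabla\phi\rangle\Big)^2\le C\Lambda\int\chi_iv_i. \tag{11}$$

Take an even smooth probability kernel $K$ supported in the disc of radius $3\lambda$, with $K\ge c\lambda^{-2}$ on the disc of radius $2\lambda$ and $\int\|\nabla K\|\le C/\lambda$. Set $b(\cdot,z)=2+K*b_z$. Then (9) gives (i), and (10) gives (iii). If $\chi_i(\theta)>0$, then (11) gives

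$$(K*v_i)(\theta)\ge c\lambda^{-2}\int\chi_iv_i\ge c\lambda^2\Lambda,$$

which is (ii). ∎

**Theorem 3.** *Let $d=2$, and let the margin $\varepsilon\in(0,1/2]$ be constant. In some dimension $n\le C/\varepsilon$, there are a critic with $\kappa=2$ and a family of control-affine plants satisfying Assumptions 1–2 with common prior data and with the following property. For $2r\le R<R^*<\infty$, there is $x(0)\in\mathcal S_R$ from which each local scheme succeeds with bound $R^*$, on some plant of the family, with probability at most*

$$C\,\frac{1+\log(R^*/R)}{\log(1/\varepsilon)}.$$

**Proof.** Assume that $\varepsilon$ is smaller than a suitable absolute constant. Otherwise the claim holds for $\dot x=-x$ with large $C$.

*Coordinates.* Take $n=N+3$, $\varphi_0=\|x\|$ and $\varphi=(x_1,x_2)/3$. On $\{x_n>0\}$, use the coordinates

$$h=\log\|x\|,\qquad\xi=\varphi(x)/\|x\|,\qquad z_i=2\sqrt N\,x_{i+2}/\|x\|\quad(i\le N).$$

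Then $\hat J=e^h(1+\langle\theta,\xi\rangle)$. Since $9/16+1/4<1$, the pair $(\xi,z)$ ranges over a neighborhood of $Q=\{\|\xi\|\le1/4\}\times[0,1]^N$.

For $(\xi,z)\in Q$ and $\theta\in\mathbb D$, put

$$\Psi(\theta;\xi,z)=\log(1+\langle\theta,\xi\rangle)+\tfrac12\|\theta\|^2+b(\theta,z).$$

Its Hessian in $\theta$ has eigenvalues at least $8/9$, and its radial derivative on $\partial\mathbb D$ is positive. It therefore has a unique minimizer $\omega(\xi,z)$, which is interior and smooth near $Q$. Lemma 3(i) gives

$$\Big\|2\omega+\frac{\xi}{1+\langle\omega,\xi\rangle}\Big\|\le\frac1{50},\qquad\log\tfrac34-\tfrac1{50}\le\min_\theta\Psi\le\tfrac1{50}. \tag{12}$$

*Plants.* Let $\mathbb U=\{u\in\mathbb R^2:\|u\|\le1/4\}$ and $P_\xi(\theta)=\theta/(1+\langle\theta,\xi\rangle)$. For $\|\zeta\|\le1/50$, define a field $\tilde f_\zeta$ near $Q$ by

$$\dot\xi=u-\xi,\qquad\dot z_i=-\chi_i(\omega)z_i,\qquad\dot h=-\langle P_\xi(\omega),u-\xi\rangle-\gamma_\zeta,$$

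where $\gamma_\zeta=(2\varepsilon-\|\omega-\zeta\|)^+$. The set $Q$ is invariant, and

$$\frac d{dt}\log\hat J(x,\theta)=\langle P_\xi(\theta)-P_\xi(\omega),u-\xi\rangle-\gamma_\zeta. \tag{13}$$

Let $\|\theta-\zeta\|_\infty\le\varepsilon$. At each point of $Q$, some $u$ makes (13) negative:

- If $\theta=\omega$, then $\gamma_\zeta>0$.
- If $\theta\ne\omega$ and $\|\xi\|<1/4$, then $u-\xi$ ranges over a neighborhood of zero, and $P_\xi$ is injective.
- If $\|\xi\|=1/4$, then (12) gives $\langle\omega,\xi\rangle<-1/50<\langle\theta,\xi\rangle$. Since $s/(1+s)$ is increasing, $u=0$ works.

By compactness, the minimum of (13) over $u$ is at most some $-\nu\in[-1,0)$ on a neighborhood of $Q$, uniformly in these $\theta,\zeta$. Take a smooth cutoff $\psi(\xi,z)\in[0,1]$, compactly supported in that neighborhood and equal to one on $Q$. Set

$$f_\zeta=\psi\tilde f_\zeta-(1-\psi)x,$$

and $f_\zeta=-x$ outside the chart. These fields are positively homogeneous of degree one, Lipschitz uniformly in $\zeta$, and affine in $u$. They satisfy Assumption 2 with $\theta^\#=\zeta$ and $w=\nu\|x\|/2$.

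*Growth of the reference plant.* The reference plant has zero in place of $\gamma_\zeta$, so over $Q$ the gate is $\{\|\omega-\zeta\|\le2\varepsilon\}$. Start at $h=\log R$, $\xi=0$, $z=\mathbf 1$. Since $\nabla_\theta\Psi=0$ and $\nabla_\xi\Psi=P_\xi(\omega)$ at the minimizer, Lemma 3(ii) gives

$$\frac d{dt}\big(h+\min_\theta\Psi\big)=\sum_i\partial_{z_i}b(\omega,z)\,\dot z_i\ge c\,\varepsilon\log(1/\varepsilon)\sum_i(-\dot z_i).$$

Together with (12), this shows that under every control

$$h(t)\ge\log R-\tfrac12+c\,\varepsilon\log(1/\varepsilon)\sum_i(1-z_i(t)). \tag{14}$$

In particular $\varphi_0>R/2\ge r$ at all times.

*Area of the gates met.* Differentiate $\nabla_\theta\Psi(\omega;\xi,z)=0$. The Hessian bound, Lemma 3(iii) and $\sum_i|\dot z_i|\le1$ give $\|\dot\omega\|\le C$.

Fix $t$ and put $\tau_i=\int_0^t\chi_i(\omega)\,ds$, so that $1-z_i(t)=1-e^{-\tau_i}\ge\frac12\min\{1,\tau_i\}$. Split $[0,t]$ into intervals of length $\varepsilon$ and one shorter remainder. On each interval, $\omega$ moves by at most $C\varepsilon\le\lambda$, so it meets at most $25$ of the supports of the $\chi_i$. Assign each full interval to an index $i$ for which it contributes at least $\varepsilon/25$ to $\tau_i$.

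At most $25\tau_i/\varepsilon$ intervals are assigned to $i$. During each of them, the parameters whose gates are met have area at most $C\varepsilon^2$. All these parameters lie within $C\lambda$ of $p_i$, so together they have area at most $C\varepsilon\min\{1,\tau_i\}$. The area of all parameters whose gates are met by time $t$ is therefore at most

$$C\varepsilon^2+C\varepsilon\sum_i(1-z_i(t)).$$

Up to the exit from $\mathcal S_{R^*}$, inequality (14) bounds this by $C(1+\log(R^*/R))/\log(1/\varepsilon)$. The parameter $\zeta$ ranges over a disc of fixed area, so the claim follows. ∎

**Remark 3.** A scheme that never lets the critic exceed a fixed multiple of its initial value works with bounded $R^*/R$. For $d\ge2$, any such local scheme fails on some admissible plant with probability tending to one as $\varepsilon\to0$. In this setting, the loss of feasibility observed by Osinenko (2026) cannot be removed by a better adaptation law that keeps the critic decreasing.

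The upper and lower bounds combine into one statement.

**Theorem 4.** *Consider plants and critics as in Section 2, satisfying Assumptions 1–2 with $\kappa=2$.*

*(a) Let $S_d(\varepsilon)$ be the infimum of all $S\ge1$ with the following property. For all prior data with $d$ weights and constant margin $\varepsilon$, in any state dimension, some local scheme succeeds with bound $e^SR$ with probability at least $1/2$, for every consistent plant and every $x(0)\in\mathcal S_R$. Then*

$$c\,H_d(\varepsilon)\le S_d(\varepsilon)\le C\,H_d(\varepsilon),$$

*and the random-walk scheme attains the upper bound.*

*(b) Let $d\ge3$. If $\int_1^\infty\varepsilon(v)^{d-2}\,dv/v=\infty$, then for any prior data the random-walk scheme succeeds with probability arbitrarily close to one, for suitable $R^*$, $m$ and $\delta$. If the integral is finite, there is a family of plants on which the best worst-case success probability of local schemes tends to zero as $R\to\infty$, even with $R^*=\infty$.*

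**Proof.** For (a), use Theorem 1 with $\beta=1/4$ and $\log(R^*/R)=CH_d(\varepsilon)$. The lower bound is trivial for $d=1$ and follows from Theorems 2 and 3 otherwise.

For (b), divergence of the integral makes (5) tend to $1-\beta$ as $R^*\to\infty$. Convergence forces $\varepsilon(R)\to0$ and $I(R,\infty)\to0$, so Theorem 2 applies. ∎

## 4. Case study and discussion

The assumptions can be checked by hand for the example of Osinenko et al. (2020), the nonholonomic integrator

$$\dot x=(u_1,\ u_2,\ x_1u_2-x_2u_1),\qquad u\in[-1,1]^2.$$

Put $s=\sqrt{x_1^2+x_2^2}$ and $q=|x_3|$. With its first coefficient fixed, their critic reads

$$\hat J=x_1^2+a_1x_2^2+2a_2q^2-2a_3qs.$$

The coefficients $a=\mathbf 1$ give a known CLF (Clarke, 2011). Suppose that the designer knows only a box in $[0.9,1.1]^3$ containing this point, and maps it affinely onto $\Theta$. Then $d=3$. Assumption 1 holds because $\hat J\ge0.9s^2+1.8q^2-2.2qs$, which is positive definite.

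Let $\Delta=\|a-\mathbf 1\|_\infty\le0.1$. If $|s-q|\ge q/2$, then $s+q\le5|s-q|$. The radial unit input that moves $s$ toward $q$ gives

$$\dot{\hat J}\le-2|s-q|+2\Delta(s+q)\le-|s-q|\le-\|x\|/5.$$

Otherwise $q/2<s<3q/2$. The tangential unit input that lowers $q$ gives

$$\dot{\hat J}\le-sq+\Delta\,sq\,(7+2/q).$$

This is at most $-\|x\|^2/5$ if $\Delta(7+2/q)\le1/2$. In this region, $\varphi_0\ge r^*/2$ implies $q\ge c\sqrt r$.

Assumption 2 therefore holds with $w=\min\{\|x\|,\|x\|^2\}/5$ and the constant margin $\varepsilon=c\min\{1,\sqrt r\}$. By Theorem 1, the scheme succeeds with probability at least $1-2\beta$ and

$$\log(R^*/R)\le C\max\{1,r^{-1/2}\}\log(2/\beta),$$

without a nominal controller and without being told which weights give a CLF. This is a guarantee, and the actual overshoot on this plant may be much smaller.

The results leave some points open. The constants are not tracked in $d$. For deterministic schemes, a factor $\log(1/\varepsilon)$ separates Corollary 1 from the lower bounds. The lower bound for $d=2$ uses a state dimension of order $1/\varepsilon$ and a constant margin, so necessity of an integral test is not established in that case. No claim is made about the optimality of the infinite-horizon cost.

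## 5. Conclusion

For affine, uniformly positive critics and plants with convex velocity sets, the known CLF in a constrained actor-critic scheme can be replaced by a randomly walking anchor. The price is a logarithmic overshoot of order $H_d(\varepsilon)$, which no local scheme can improve in the worst case. The minimax overshoot is thus bounded for one free weight, polynomial in $1/\varepsilon$ for two, and exponential in $\varepsilon^{2-d}$ for three or more. From three weights on, a margin that shrinks too quickly makes the mere presence of a CLF in the critic insufficient for stabilization by local schemes.
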